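# When Drift Beats Staleness: Lower Bounds for PipeDream on Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A pipeline with $S$ stages can be kept busy by following one trajectory with stale weights, as in PipeDream (PD), or by interleaving $S$ replicas and averaging them, as in LocalSGD. Ilin and Richtárik (2026) compared the two through upper bounds and observed that LocalSGD wins on noisy logistic regression. We prove separations of this kind for the actual PD recursion under Gaussian gradient noise. First, on every linearly separable dataset, PD with any constant stepsize needs time $\Omega(\varepsilon^{-2})$ to reach expected loss $\varepsilon$, while LocalSGD with a single averaging step needs $\Theta(\varepsilon^{-2/S})$. This gap persists when staleness is removed. Second, we give a softmax problem with $d$ parameters on which staleness costs PD its whole pipeline speedup, up to logarithms. It needs time $\widetilde\Theta(Sd)$, even with warm-up, decay and iterate averaging. Third, on the same problem LocalSGD needs time $\Omega(Sd)$ with one local step and only $\widetilde O(d)$ with two. Both gains come from replica drift, which the existing bound counts only as an error.

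## 1 Introduction

A model that does not fit on one accelerator is often cut into $S$ consecutive stages. A single microbatch then occupies one device at a time, so an efficient schedule must keep about $S$ microbatches in flight. PipeDream (PD) does this with one model and accepts stale gradients (Narayanan et al., 2019). Stage-distributed LocalSGD does it with $S$ replicas, which drift apart and are averaged every $H$ local steps.

Ilin and Richtárik (2026) studied this choice. After $K$ block updates, their stationarity bounds are

$$
O\Big(\frac{S}{\sqrt K}+\frac{S^4}{K}\Big)\ \text{ for a randomized proxy of PD},\qquad
O\Big(\sqrt{\frac SK}+\frac{S^3H^2}{K}\Big)\ \text{ for LocalSGD}.
$$

In their experiments PD wins on a quadratic, but LocalSGD wins on logistic regression with many stages and noisy gradients.

Two upper bounds cannot establish that one method is faster. These bounds also have the same leading exponent in $K$, and the second only worsens as $H$ grows. We ask how far each method's guarantee can be improved on logistic losses, and find very different answers.

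1. **An unbounded gap on every separable dataset.** After $N$ microbatches, constant-stepsize PD has expected loss $\Omega(N^{-1/2})$, however it is tuned. LocalSGD with one averaging step attains $N^{-S/2}$, and this exponent is exact.
2. **A scaling limit for PD.** On a smooth convex softmax problem, PD is at most $O(\log^2 d)$ times faster than a pipeline holding one microbatch. This holds for a broad class of stepsize schedules and for any fixed averaging of the iterates.
3. **A remedy by two local steps.** On that problem, LocalSGD with $H=2$ is faster than PD by a factor $\Omega(S/\log^4 d)$. No method that combines gradients with fixed coefficients can gain more than $O(S)$ there.

### 1.1 Notation

Appendix A lists the recurring symbols. The positive constants $c$ and $C$ may change from line to line.

## 2 Related Work

**Pipeline-parallel training.** GPipe drains the pipeline between updates (Huang et al., 2019), whereas PD uses a one-forward-one-backward (1F1B) schedule with weight stashing. Jung et al. (2026) and Maranjyan et al. (2026) prove upper bounds under stage-dependent delays. Colin et al. (2019) show that smooth deterministic problems can cost a factor of the depth. Their lower bound applies to every procedure in their model, so it does not distinguish PD from LocalSGD.

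**Stale gradients.** Arjevani et al. (2020) prove that delay slows noiseless gradient methods proportionally. In the standard stochastic bounds, delay enters only a lower-order term (Stich and Karimireddy, 2020). Our softmax lower bound has to allow noise in every coordinate, so the usual argument that unexplored coordinates stay at zero is unavailable.

**Local SGD and model averaging.** Advantages of local steps are usually proved at equal communication, where LocalSGD takes more steps than its competitor (Woodworth et al., 2020; Patel et al., 2026). Crawshaw et al. (2025a,b) study this setting for deterministic logistic regression, building on the large-stepsize analysis of Wu et al. (2024). In a pipeline with $S$ replicas, communicating less saves at most a factor of two in time per step, so those advantages do not transfer. One-shot averaging is known to give a linear speedup (Spiridonoff et al., 2021), and Gu et al. (2023) connect local steps to better generalization. We know of no earlier proof of the separations given here.

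**Sources of the techniques.** Objectives that reveal one coordinate per query go back to Nemirovski and Yudin (1983). Querying perturbed points in parallel is the idea of randomized smoothing (Duchi et al., 2012), which Colin et al. (2019) brought to pipelines. Devroye et al. (2013) observed that the leader among random walks rarely changes, and our shift estimate is of the kind used by Kalai and Vempala (2005). For separable data we use the perceptron argument (Novikoff, 1962), exponential drift bounds (Hajek, 1982), and a random-walk estimate in the style of Kozlov (1976).

## 3 Background: Two Ways to Fill a Pipeline

We minimize $f=\frac1M\sum_{m=1}^M f_m$ over $w=(w^{(1)},\dots,w^{(S)})\in\mathbb R^d$. A microbatch evaluated at a point $z$, called its *read*, returns

$$
\nabla f_m(z)-\sigma\xi,\qquad m\sim\mathrm{Unif}\{1,\dots,M\},\quad \xi\sim\mathcal N(0,I_d).
$$

Here $\sigma>0$, and all draws are independent. Time is counted in the simulator ticks of Ilin and Richtárik (2026): each forward or backward operation occupies one stage for one tick.

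**PipeDream.** Let $w_n$ be the model after every stage has applied the first $n$ microbatches. Under 1F1B with weight stashing,

$$
w_{n+1}=w_n-\gamma_n\nabla f_{m_n}(z_n)+\gamma_n\sigma\xi_n,\qquad z_n^{(s)}=w^{(s)}_{\max\{n-S+s,\,0\}}. \tag{1}
$$

This read rule also appears in Maranjyan et al. (2026). Processing $N$ microbatches takes $2(N+S-1)$ ticks. As a reference, *delay-free SGD* sets $z_n=w_n$ and is charged two ticks per microbatch, although a pipeline cannot run it that fast.

**LocalSGD.** In each round, $S$ replicas start from a common model, take $H$ independent SGD steps with stepsize $\gamma$, and are averaged. We write $\bar w_q$ for their average after $q$ local steps. A round takes $2(SH+S-1)$ ticks, which is between two and four ticks per microbatch.

## 4 Separable Data: An Unbounded Gap

Let

$$
f_m(w)=\log\big(1+e^{-\langle v_m,w\rangle}\big),\qquad \|v_m\|\le1,\qquad w_0=0.
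$$

Assume that some unit vector $v_\star$ satisfies $\langle v_m,v_\star\rangle\ge\mu>0$ for every $m$. Then $\inf f=0$. Constants in this section may depend on the data, $\sigma$ and $S$.

**Theorem 4.1 (Lower bound for PD).** *There is $c>0$ such that, for every constant stepsize $\gamma>0$ and every $N\ge1$,*

$$
\mathbb E f(w_N)\ge \frac{c}{\sqrt N}.
$$

*The same holds for delay-free SGD. It also holds for the LocalSGD average $\bar w_N$ with any fixed $H$, with $c$ depending on $H$.*

Appendix B contains the proof. Since $c$ does not depend on $\gamma$, tuning the stepsize to the horizon does not help. Letting $H$ grow with the horizon changes the exponent.

**Theorem 4.2 (Exact exponent of one-round LocalSGD).** *Let $\bar w_H$ be the result of one round with $H$ local steps. For every $\gamma>0$ there is $C$ such that*

$$
\frac1T\sum_{H=1}^{T}\big(\mathbb E f(\bar w_H)\big)^{1/S}\le\frac{C}{\sqrt T}\qquad\text{for all }T\ge1. \tag{2}
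$$

*Conversely, there is $c>0$ such that $\mathbb E f(\bar w_H)\ge cH^{-S/2}$ for all $\gamma>0$ and $H\ge1$.*

The converse is proved in Appendix B and the upper bound in Appendix C. By Markov's inequality, at least nine tenths of the values $H\le T$ give expected loss $O(T^{-S/2})$. As $\varepsilon\to0$, the time to reach expected loss $\varepsilon$ is therefore

$$
\Omega(\varepsilon^{-2})\ \text{ for tuned PD},\qquad \Theta(\varepsilon^{-2/S})\ \text{ for one-round LocalSGD}.
$$

The ratio is unbounded already for two stages. The upper bound holds for every stepsize, including those allowed by Ilin and Richtárik (2026).

**Where the exponent comes from.** Well inside the cone of separating vectors, the gradient is negligible and SGD behaves like a random walk. It is near the boundary at time $H$ with probability of order $H^{-1/2}$. The average of $S$ replicas is near the boundary essentially only when all of them are.

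This separation is unrelated to staleness. It also concerns the expected final loss under a constant stepsize, which rare runs can dominate. The next section gives a separation that is caused by staleness, holds in typical runs, and survives schedules and averaging.

## 5 PipeDream Can Lose Its Whole Speedup

Consider the cross-entropy of one example with $d$ incorrect classes,

$$
f(w)=\log\Big(1+\sum_{i=1}^d e^{-w_i}\Big),\qquad p_i(w):=-\partial_i f(w)=\frac{e^{-w_i}}{1+\sum_k e^{-w_k}}. \tag{3}
$$

Coordinate $i$ is the margin of the correct class over class $i$. The function is convex and $1$-smooth, with $\|\nabla f\|\le1$.

**Assumption 5.1 (Softmax instance).** Each stage holds $d/S$ coordinates, where $d\ge2$ is a multiple of $S$, and

$$
C_0\log^2d\le S\le\sqrt d,\qquad \sigma=d^{-1/2},\qquad w_0\sim\mathcal N(0,\rho^2I_d),\quad \rho\ge d^6.
$$

Here $C_0$ is a sufficiently large absolute constant, and $w_0$ is independent of the noise.

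One may take $d=S^2$ for any large $S$. The noise has mean squared norm one. The large initial logits put the loss in its low-temperature regime. All constants in Sections 5 and 6 are absolute.

Call a method *linear* if each of its reads and its output is a vector $x$ of the form

$$
x_i=w_{0,i}+\sum_j\alpha_{j,i}\big(p_i(z_j)+\sigma\xi_{j,i}\big). \tag{4}
$$

The sum runs over earlier microbatches, and each such vector has its own deterministic real coefficients. PD and LocalSGD are linear. Linear outputs include the last iterate, any given read, and any fixed weighted average of iterates.

A linear method is *synchronous* if it works in rounds of at least $2S$ ticks and all microbatches of a round share one read. This covers LocalSGD with $H=1$, and GPipe with any batch sizes, stepsizes and momentum fixed in advance.

**Theorem 5.2 (Scaling limit of PD).** *Let Assumption 5.1 hold. There is $c>0$ such that, in each case below, any given linear output $\hat w$ has $f(\hat w)\ge\rho/4$ with probability at least $9/10$.*

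*(i) PD runs for $N\le cSd/\log^2d$ microbatches with deterministic positive stepsizes satisfying*

$$
V:=\sum_{n=0}^{N-2}\Big|\log\frac{\gamma_{n+1}}{\gamma_n}\Big|\le \frac{cd}{S}.
$$

*(ii) A synchronous method runs for at most $Sd/10$ ticks.*

*(iii) Any linear method runs for at most $d/10$ ticks.*

We prove this in Appendix D. The condition on $V$ does not restrict the scale of the stepsizes. It admits every schedule that rises and then falls with $\gamma_{\max}/\gamma_{\min}\le e^{c\sqrt d/2}$.

Each gradient identifies essentially one class, the one with the worst margin. PD learns something new only when that class changes. Its consecutive reads are strongly correlated, and corrections in the early stages arrive about $S$ steps late. The microbatches in flight therefore report the same few early-stage classes.

**Proposition 5.3 (Matching upper bounds).** *Let Assumption 5.1 hold and use a constant stepsize $\gamma\ge d\rho$. There is an integer $C$ such that $f(z_n)\le1$ with probability at least $9/10$ for a uniformly random $n<N$, where $N=CSd$ for PD and $N=Cd$ for delay-free SGD.*

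The proof is in Appendix E. Thus PD takes $\widetilde\Theta(Sd)$ ticks, and it would take $\Theta(d)$ without staleness. A pipeline holding one microbatch executes the delay-free recursion in $O(Sd)$ ticks, so PD gains at most $O(\log^2d)$ over it.

## 6 Two Local Steps as a Remedy

With $H=1$, LocalSGD is synchronous and needs $\Omega(Sd)$ ticks. With $H=2$, the first step scatters the replicas, and the second lets them correct different classes.

**Theorem 6.1 (LocalSGD keeps the speedup).** *Let Assumption 5.1 hold. Run LocalSGD with $H=2$ and any constant stepsize $\gamma\ge d\rho$ for $J=\lceil C_1d\log^2d/S\rceil$ rounds, where $C_1$ is a suitable constant. This takes $O(d\log^2d)$ ticks. For a uniformly random $j\in\{0,\dots,J-1\}$,*

$$
\mathbb P\big(f(\bar w_{2j})\le de^{-\rho}\big)\ge 9/10 .
$$

Appendix E gives the proof. In particular, some deterministic stopping round has the same guarantee. Table 1 collects the results.

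| Method | Separable data: ticks until $\mathbb Ef\le\varepsilon$ | Softmax: ticks until $f\le1$ with probability $9/10$ |
|---|---|---|
| PD | $\Omega(\varepsilon^{-2})$ | $\Omega(Sd/\log^2d)$ and $O(Sd)$ |
| Delay-free SGD | $\Theta(\varepsilon^{-2})$ | $\Theta(d)$ |
| LocalSGD, $H=1$ | $\Omega(\varepsilon^{-2})$ | $\Omega(Sd)$ |
| LocalSGD with drift | $\Theta(\varepsilon^{-2/S})$, one round | $\Omega(d)$ and $O(d\log^2d)$, $H=2$ |

*Table 1. Time with tuned stepsizes, which are constant in the separable case. The delay-free upper bound on separable data is Theorem 4.2 with $S=1$.*

**What does this say about the experiments?** Drift can help the averaged iterate only when gradients are noisy. If the noise is additive, the loss must also be non-quadratic, since otherwise linearity makes the average independent of $H$. This agrees with the pattern reported by Ilin and Richtárik (2026). Our results add that a win for LocalSGD need not indicate a cost of staleness: staleness is responsible in Section 5 but not in Section 4.

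We do not claim to predict their curves. Their logistic runs use a small regularizer, a fixed batch order and short horizons, and we have modeled their gradient noise as Gaussian. Our softmax result uses large constants and stepsizes far above the inverse smoothness constant.

## 7 Conclusion

On separable logistic regression with Gaussian gradient noise, no analysis of constant-stepsize PD can give an expected final loss below order $N^{-1/2}$, while LocalSGD reaches the exponent $S/2$. On a softmax problem, staleness removes the speedup of PD up to logarithms, and a second local step restores it. In both cases the gain comes from the disagreement between replicas.

The softmax lower bound for PD relies on its reads moving slowly. Extrapolated reads can fluctuate much faster, and it remains open whether they let PD match LocalSGD without storing replicas.

## Appendix A: Table of Symbols

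| Symbol | Meaning |
|---|---|
| $S,\ d,\ M$ | Numbers of stages (and replicas), parameters and examples |
| $N,\ H,\ J$ | Numbers of microbatches, local steps per round and rounds |
| $w_n,\ z_n,\ \bar w_q$ | Iterate, read and replica average |
| $\gamma,\ \sigma$ | Stepsize and per-coordinate noise level |
| $\mu,\ \rho$ | Separation margin and softmax initialization scale |
| $V$ | Total variation of $\log\gamma_n$ |
| $Z,\ \Phi$ | A standard normal variable and its distribution function |

## Appendix B: Lower Bounds on Separable Data

Constants in this appendix never depend on $\gamma$, $N$ or the parameter $\beta$ below. We first estimate the probability that a random walk stays below a barrier and spends little time near it.

**Lemma B.1 (Staying below a barrier).** *Fix an integer $\tau\ge0$ and $\beta_0>0$. Let $(\zeta_k,\chi_k)_{k\ge1}$ be i.i.d. pairs, where $\zeta_k\sim\mathcal N(0,1)$ and $\chi_k\ge0$ has all exponential moments. For $0<\beta\le\beta_0$, put*

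$$
W_k=\sum_{j\le k}\zeta_j,\qquad Q_k=e^{\chi_{k+1}+\dots+\chi_{k+\tau}},\qquad \pi_k=(1+\beta^2k)^{-1/2}.
$$

*For every $N\ge1$, with probability at least $c\pi_N$,*

$$
\max_{k\le N}\beta W_k\le1\qquad\text{and}\qquad\sum_{k=1}^NQ_ke^{\beta W_k}\le C\min\{N,\beta^{-2}\}.
$$

*Proof.* Extend $W$ to a Brownian motion using independent bridges. Put $Y_t=1-\beta W_t$, and let $\mathcal E_t$ be the event that $Y\ge0$ on $[0,t]$. By the reflection principle, a path started from $y\ge0$ stays nonnegative for time $t$ with probability

$$
\mathbb P\big(|Z|\le y/(\beta\sqrt t)\big)\le2(1+y)\pi_t .
$$

The expression on the left, with $y=1$, also gives $\mathbb P(\mathcal E_N)\ge c\pi_N$.

Let $s=\beta^2k$. Again by reflection, the density of $Y_k$ on $\mathcal E_k$ is

$$
(2\pi s)^{-1/2}e^{-(y-1)^2/(2s)}\big(1-e^{-2y/s}\big)\le ys^{-3/2}.
$$

Hence $\mathbb E[(1+Y_k)e^{-Y_k};\mathcal E_k]\le\min\{1,3s^{-3/2}\}\le C\pi_k^3$.

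To bound the $k$th summand on $\mathcal E_N$, drop the barrier on $(k,k+\tau)$ and apply the survival bound from time $k+\tau$. On $\mathcal E_k$ we have

$$
1+|Y_{k+\tau}|\le(1+Y_k)\big(1+\beta_0|W_{k+\tau}-W_k|\big).
$$

The variable $Q_k(1+\beta_0|W_{k+\tau}-W_k|)$ is independent of the path up to time $k$ and has mean at most $C$. Also $\pi_{(N-k-\tau)_+}\le C\pi_{N-k}$. Therefore

$$
\mathbb E[Q_ke^{\beta W_k};\mathcal E_N]\le C\pi_k^3\pi_{N-k}.
$$

The product $\pi_k^3\pi_{N-k}$ is at most $\sqrt2\,\pi_N\pi_k^3$ for $k\le N/2$, and at most $\sqrt2\,\pi_N\pi_{N-k}^3$ otherwise. Moreover, $\sum_{k=0}^N\pi_k^3\le C\min\{N,\beta^{-2}\}$. Markov's inequality conditional on $\mathcal E_N$ completes the proof. ∎

All methods in Theorem 4.1 have the form

$$
w_{n+1}=w_n-\gamma g_n+\gamma\sigma'\xi_n,\qquad
\|g_n\|\le\min\Big\{1,\ \max_m e^{-\langle v_m,w_n\rangle+\gamma D_n}\Big\}, \tag{5}
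$$

where $D_n=\sum_{j=n-\tau}^{n-1}\chi_j$. Indeed, $\|\nabla f_m(z)\|\le\min\{1,e^{-\langle v_m,z\rangle}\}$, and each read is within $\gamma D_n$ of $w_n$ under the following choices.

- For PD, take $\sigma'=\sigma$, $\tau=S-1$ and $\chi_j=1+\sigma\|\xi_j\|$. For delay-free SGD, take $\tau=0$ instead.
- For the LocalSGD average, let $\xi_{j,r}$ be the noise of replica $r$. Take $\sigma'=\sigma/\sqrt S$, $\xi_j=S^{-1/2}\sum_r\xi_{j,r}$, $\tau=H$ and $\chi_j=2\max_r(1+\sigma\|\xi_{j,r}\|)$.

Negative indices are filled with independent copies.

**Lemma B.2 (A small margin at the last iterate).** *Put $\theta=\min\{1,\gamma\}$ and $\omega=\max\{\theta,N^{-1/2}\}$. Each of these processes satisfies*

$$
\mathbb P\Big(\min_m\langle v_m,w_N\rangle\le\log(1/\omega)+C\Big)\ge\frac{c}{\omega\sqrt N}.
$$

*Proof.* Define

$$
h(w)=\min_m\frac{\langle v_m,w\rangle-\log(1/\omega)}{\|v_m\|},\qquad X_n=\exp\Big(\frac{\mu h(w_n)}{\max\{1,\gamma\}}\Big).
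$$

Then $X_0\le1$. Let $m$ be the first index attaining $h(w_n)$, and set $\zeta_n=\langle v_m,\xi_n\rangle/\|v_m\|$. This index is determined by the past. By rotation invariance, the pairs $(\zeta_n,\chi_n)$ are i.i.d. and $\zeta_n$ is standard normal. Using the same index at $w_{n+1}$ gives

$$
h(w_{n+1})\le h(w_n)+\gamma\|g_n\|+\gamma\sigma'\zeta_n. \tag{6}
$$

With $\beta=\mu\theta\sigma'$, this implies $X_{n+1}\le X_ne^{\theta\|g_n\|}e^{\beta\zeta_n}$. In particular, $X_{n+1}\le e^{1+\beta\zeta_n}$ when $X_n\le1$.

Suppose that $X_n>1$. Since $\|v_m\|\ge\mu$, every margin is at least $\log(1/\omega)+\mu h(w_n)$. Then (5) gives $\|g_n\|\le\omega e^{D_n}/X_n$. For $\gamma\le1$ this is immediate. For $\gamma>1$ it follows from $\omega=1$ and $\min\{1,t\}\le t^{1/\gamma}$. Since $e^t\le1+2t$ on $[0,1]$,

$$
X_{n+1}\le\big(X_n+2\theta\omega e^{D_n}\big)e^{\beta\zeta_n}.
$$

Unroll from the last $n<N$ with $X_n\le1$. With $W_k=\zeta_{N-1}+\dots+\zeta_{N-k}$, we get

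$$
X_N\le e\max_{k\le N}e^{\beta W_k}+2\theta\omega\sum_{k=1}^Ne^{D_{N-k}}e^{\beta W_k}.
$$

Apply Lemma B.1 to the time-reversed pairs. For both possible values of $\omega$, we have $\theta\omega\min\{N,\beta^{-2}\}\le C$ and $\pi_N\ge c/(\omega\sqrt N)$. Hence

$$
\mathbb P\big(h(w_N)\le C\max\{1,\gamma\}\big)\ge \frac{c}{\omega\sqrt N}.
$$

This proves the lemma for $\gamma\le1$.

For $\gamma>1$ we have $\omega=1$, so $h$ does not depend on $N$. The same estimate gives $h(w_{N-1})\le C\gamma$ with probability at least $c/\sqrt N$; for $N=1$ this is trivial. The independent event $\zeta_{N-1}\le-(C+1)/\sigma'$ has constant probability. When both occur, (6) gives $h(w_N)\le0$. ∎

**Proof of Theorem 4.1.** On the event in Lemma B.2, $f(w_N)\ge M^{-1}\log(1+\omega e^{-C})\ge c\omega$. Multiplying by its probability gives the claim. ∎

**Proof of the converse in Theorem 4.2.** Apply Lemma B.2 to one replica, with $N=H$. Some fixed example $m$ has margin at most $\log(1/\omega)+C$ with probability at least $c/(M\omega\sqrt H)$. If this happens in all $S$ independent replicas, it also happens for their average. Since $\omega\le1$,

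$$
\mathbb Ef(\bar w_H)\ge c\,\omega\,(\omega\sqrt H)^{-S}\ge cH^{-S/2}. \qquad ∎
$$

## Appendix C: Convergence of One-Round LocalSGD

Constants may now depend on $\gamma$ as well. Let $w_t$ be a single replica, write $x_{m,t}=\langle v_m,w_t\rangle$, and let $\mathbb E_t$ denote expectation given the past.

**Lemma C.1 (Time spent near the boundary).** *There is $\lambda\in(0,1/S]$ such that $\sum_{t<T}\mathbb Ee^{-\lambda x_{m,t}}\le C\sqrt T$ for all $m$ and $T\ge1$.*

*Proof.* Put $a(x)=1/(1+e^x)$ and $A_t=\frac1M\sum_ma(x_{m,t})$. Let $\mathcal K$ be the cone on which all margins are nonnegative. Since $-\nabla f_m(w_t)=a(x_{m,t})v_m$, every $y\in\mathcal K$ satisfies

$$
\mathbb E_t\|w_{t+1}-y\|^2\le\|w_t-y\|^2+\frac{2\gamma}M\sum_mx_{m,t}\,a(x_{m,t})+\gamma^2(1+d\sigma^2). \tag{7}
$$

*Step 1: total gradient mass.* Take $y=0$ and use $xa(x)\le1$ to get $\mathbb E\|w_T\|^2\le CT$. On the other hand, $\mathbb E\langle v_\star,w_T\rangle\ge\gamma\mu\sum_{t<T}\mathbb EA_t$. Thus

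$$
\sum_{t<T}\mathbb EA_t\le C\sqrt T. \tag{8}
$$

*Step 2: very negative margins.* Let $r_t=\operatorname{dist}(w_t,\mathcal K)$. Moving along $v_\star$ raises every margin at rate at least $\mu$, so

$$
\mu r_t\le\max_m(-x_{m,t})_+\le r_t .
$$

Take $y$ in (7) to be the projection of $w_t$ onto $\mathcal K$. Since $a\ge1/2$ on negative arguments,

$$
\mathbb E_tr_{t+1}^2\le r_t^2-\gamma\mu r_t/M+C.
$$

By Jensen's inequality, there is $r_\star>0$ such that $\mathbb E_tr_{t+1}\le r_t-c$ whenever $r_t\ge r_\star$.

The increment $\Delta=r_{t+1}-r_t$ satisfies $|\Delta|\le\gamma\chi_t$, where $\chi_t=1+\sigma\|\xi_t\|$. For $\lambda\le1$ we have $e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2\Delta^2e^{|\Delta|}$. We can therefore fix $\lambda\le1/S$ and $c'\in(0,1)$ such that

$$
\mathbb E_te^{\lambda r_{t+1}}\le(1-c')e^{\lambda r_t}\qquad\text{whenever }r_t\ge r_\star.
$$

Put $\Psi_t=e^{\lambda r_t}\mathbf 1\{r_t\ge r_\star\}$ and $x=\min_mx_{m,t}$. The event $r_{t+1}>0$ requires $\gamma\chi_t>x$, which has conditional probability at most $C\min\{1,e^{-2x}\}$. When $r_t<r_\star$, Cauchy–Schwarz thus gives $\mathbb E_t\Psi_{t+1}\le C\min\{1,e^{-x}\}\le CA_t$. In all cases,

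$$
\mathbb E\Psi_{t+1}\le(1-c')\mathbb E\Psi_t+C\,\mathbb EA_t.
$$

Summing, with $\Psi_0=0$ and (8), yields $\sum_{t<T}\mathbb E\Psi_t\le C\sqrt T$.

*Step 3: the remaining margins.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=e^{-\lambda|x|}$. Then $|\psi'|\le1/\lambda$. The increment of $x_{m,t}$ consists of a centered Gaussian of fixed positive variance and a gradient term of conditional mean absolute value at most $\gamma A_t$. Taylor's formula and $\psi''(x+s)\ge e^{-\lambda|s|}\psi''(x)$ give

$$
\mathbb E_t\psi(x_{m,t+1})\ge\psi(x_{m,t})+ce^{-\lambda|x_{m,t}|}-\gamma A_t/\lambda .
$$

Sum this inequality and use (8) together with $\mathbb E\psi(x_{m,T})\le\mathbb E\|w_T\|/\lambda$. The result is $\sum_{t<T}\mathbb Ee^{-\lambda|x_{m,t}|}\le C\sqrt T$.

Finally, $e^{-\lambda x_{m,t}}\le e^{2\lambda r_\star}e^{-\lambda|x_{m,t}|}+\Psi_t$, so Steps 2 and 3 prove the lemma. ∎

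**Proof of (2).** For $0<s\le1$ and $x\ge0$ we have $\log(1+x)\le x^s/s$. Take $s=\lambda S$. The replicas are independent and identically distributed, so

$$
\mathbb Ef_m(\bar w_H)\le\frac1{\lambda S}\,\mathbb Ee^{-\lambda S\langle v_m,\bar w_H\rangle}=\frac1{\lambda S}\big(\mathbb Ee^{-\lambda x_{m,H}}\big)^S .
$$

Hence $(\mathbb Ef(\bar w_H))^{1/S}\le C\sum_m\mathbb Ee^{-\lambda x_{m,H}}$. Sum over $H\le T$ and apply Lemma C.1. ∎

## Appendix D: Lower Bounds for the Softmax Problem

Taking $C_0$ large in Assumption 5.1 forces $d$ to be large. Put $u=\sqrt{10\log d}$, so that $\mathbb P(|Z|>u)\le d^{-5}$.

**Lemma D.1 (Gaussian shift).** *If $B$ is independent of $Z$, then*

$$
\mathbb P(Z\le B+1/u)\le5\,\mathbb P(Z<B)+d^{-5}.
$$

*Proof.* For $x\ge-u-1/u$, the normal density at $x+1/u$ is at most $e^{3/2}<5$ times its value at $x$. Integrating gives $\Phi(b+1/u)\le5\Phi(b)+\Phi(-u)$ for every $b$. Now condition on $B$. ∎

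Say that microbatch $j$ *touches* coordinate $i$ if $p_i(z_j)>d^{-7}$. Coordinate $i$ of a vector (4) is *clean* if no microbatch $j$ with $\alpha_{j,i}\ne0$ touches it. Let $I$ be the set of coordinates in stages $s\le S/2$, so that $|I|\ge d/3$.

**Lemma D.2 (One class at a time).** *For a linear method with $N\le d^2$ microbatches, there is an event $\mathcal G$ of probability at least $1-2/d$ on which:*

*(a) a microbatch can touch a clean coordinate of its read only if that is the smallest clean coordinate;*

*(b) if at most $d/20$ coordinates of $I$ are ever touched, then $f(\hat w)\ge\rho/4$.*

*Proof.* For a vector $x$ as in (4), put $y_i=w_{0,i}+\sigma\sum_j\alpha_{j,i}\xi_{j,i}$. These are independent centered Gaussians with variances $\nu_i^2=\rho^2+\sigma^2\sum_j\alpha_{j,i}^2$. If $i$ is clean, Cauchy–Schwarz gives

$$
|x_i-y_i|\le d^{-7}\sqrt N\,\nu_i/\sigma\le d^{-11/2}\nu_i. \tag{9}
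$$

For $i\ne k$, the probability that $|y_i-y_k|<d^{-5}\max\{\nu_i,\nu_k\}$ is at most $d^{-5}$. With probability at least $1-1/d$, this happens for no pair in any read. By (9) and $\rho\ge d^6$, any two clean coordinates of a read then differ by at least $d/2$. If $i$ and $k$ are clean and $x_k<x_i$, then $p_i(x)\le e^{x_k-x_i}\le e^{-d/2}\le d^{-7}$. This proves (a).

For the output, each event $y_i\le-\nu_i/2$ has probability above $0.3$. By Hoeffding's inequality, more than $d/20$ of them occur within $I$, except with probability $e^{-d/200}\le1/d$. Under the hypothesis of (b), one of these coordinates is clean. For it, (9) gives $f(\hat w)\ge-\hat w_i\ge\rho/4$. ∎

We now specialize to PD. Put $\tau_i=S-s$ for a coordinate $i$ in stage $s$, so that

$$
z_{n,i}=w_{0,i}+\sum_{0\le j<n-\tau_i}\gamma_j\big(p_i(z_j)+\sigma\xi_{j,i}\big). \tag{10}
$$

Let $k=\lfloor S/4\rfloor$ and $\ell=\lfloor k/(64u^4)\rfloor$. By Assumption 5.1, $\ell\ge1$ and $\ell\ge cS/\log^2d$. Split the microbatches into consecutive windows $[t,t+\ell)$, the last possibly shorter. A window is *regular* if $t\ge2S$ and the stepsizes $\gamma_{t-2S},\dots,\gamma_t$ are within a factor of two of one another.

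**Lemma D.3 (Few discoveries per window).** *Let $Y$ count the coordinates of $I$ that are first touched in a given regular window. Then $\mathbb E[Y;\mathcal G]\le6$.*

*Proof.* Let $\mathcal F_n$ be generated by $w_0$ and all $\xi_{j,i}$ with $j<n-\tau_i$. By (10) and induction, $z_0,\dots,z_n$ are $\mathcal F_n$-measurable. Condition on $\mathcal F_{t-k}$. This fixes the set $U\subseteq I$ of coordinates not touched by any microbatch $j<t-k$.

For $i\in I$ we have $\tau_i\ge2k$. For $n$ in the window, (10) therefore involves only indices $j<t-k$. It follows that the gradient terms in $z_{n,i}$ are fixed by the conditioning, and that every $i\in U$ is clean in $z_n$. By Lemma D.2(a), on $\mathcal G$ each coordinate counted by $Y$ minimizes $z_{n,i}$ over $i\in U$ for some $n$ in the window. Call such a minimizer a *leader*.

Let the relevant stepsizes lie in $[\bar\gamma/2,\bar\gamma]$. The $k$ noise terms with $t-k-\tau_i\le j<t-\tau_i$ are independent of $\mathcal F_{t-k}$. Conditionally, we can thus write

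$$
z_{t,i}=b_i+s_iZ_i\quad(i\in U),\qquad s_i\ge\sigma\bar\gamma\sqrt k/2,
$$

with fixed $b_i$ and independent standard normals $Z_i$.

For $i\in U$, the difference $z_{n,i}-z_{t,i}$ consists of gradient terms totaling at most $\ell\bar\gamma d^{-7}$ and a centered Gaussian with standard deviation at most $\sigma\bar\gamma\sqrt\ell$. Except with probability $d^{-3}$, all these differences are at most $2u\sigma\bar\gamma\sqrt\ell$ in absolute value. By the choice of $\ell$, we have $4u\sigma\bar\gamma\sqrt\ell\le s_i/u$. Every leader then satisfies

$$
z_{t,i}\le\min_{i'\in U\setminus\{i\}}z_{t,i'}+s_i/u .
$$

By Lemma D.1, the probability of this inequality is at most $d^{-5}$ plus five times the probability that $i$ is the strict minimizer at time $t$. The latter events are disjoint. The expected number of leaders is therefore at most $5+d^{-4}+d\cdot d^{-3}\le6$. ∎

**Proof of Theorem 5.2.** In all three cases $N\le d^2$. A coordinate that has never been touched is clean. On $\mathcal G$, each distinct read therefore touches at most one new coordinate. In cases (ii) and (iii) there are at most $d/20$ distinct reads, and Lemma D.2(b) applies.

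For (i), we count the microbatches in irregular windows. Windows with $t<2S$ contain at most $3S$ of them. For any other irregular window, $\log\gamma_j$ varies by more than $\log2$ on $[t-2S,t]$. Each increment of $\log\gamma_j$ lies in at most $3S/\ell$ of these intervals. These windows thus contain at most $3SV/\log2\le5SV$ microbatches.

Let $Y_{\rm all}$ count all touched coordinates of $I$. By Lemma D.3,

$$
\mathbb E[Y_{\rm all};\mathcal G]\le6\lceil N/\ell\rceil+3S+5SV\le d/400,
$$

provided the constant $c$ in the theorem is small and $C_0$ is large. Markov's inequality and Lemma D.2(b) give

$$
\mathbb P\big(f(\hat w)<\rho/4\big)\le\frac1{20}+\frac2d\le\frac1{10}. \qquad ∎
$$

## Appendix E: Upper Bounds for the Softmax Problem

### E.1 Proof of Proposition 5.3

Consider (10) with all $\tau_i\le\tau$, where $\tau=S-1$ for PD and $\tau=0$ for delay-free SGD. Fix $i$. We bound $\sum_{j<N}p_i(z_j)$ using $p_i(z)\le\min\{1,e^{-z_i}\}$.

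Let $n<N$ be the last index with $z_{n,i}\le\log N$. If there is none, the sum is at most one. Otherwise, the indices after $n$ contribute at most one, and the indices from $n-\tau_i$ to $n$ contribute at most $\tau+1$. By (10), the earlier indices contribute at most

$$
\frac{\log N+|w_{0,i}|}{\gamma}+\sigma\max_{k\le N}\Big|\sum_{j<k}\xi_{j,i}\Big|.
$$

By Doob's inequality, this has mean at most $1+2\sigma\sqrt N$. Since $\sum_ip_i=1-e^{-f}$, summing over $i$ gives

$$
\frac1N\sum_{n<N}\mathbb E\big[1-e^{-f(z_n)}\big]\le\frac{(\tau+3)d}{N}+2\sqrt{\frac dN}.
$$

For $N=C(\tau+1)d$ with $C$ large, the right side is at most $1/20$. Markov's inequality gives the claim. ∎

### E.2 Proof of Theorem 6.1

We show that in every unfinished round, either the worst margin rises or many different classes are corrected in expectation. Neither can happen often. We choose $C_1$ first and then $C_0$, so we may assume $JS\le d^2$.

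*Step 1: rescaling.* Put $y_j=\bar w_{2j}/(\gamma\sigma)$ and $x_j=y_j+p(\bar w_{2j})/\sigma$. Then $x_j\ge y_j$ coordinatewise. Let $\xi_{j,r}$ be the first noise vector of replica $r$ in round $j$. Its second read is $\gamma\sigma(x_j+\xi_{j,r})$, and

$$
y_{j+1}=x_j+\frac1{S\sigma}\sum_{r=1}^Sp\big(\gamma\sigma(x_j+\xi_{j,r})\big)+\bar\xi_j,\qquad \bar\xi_j\sim\mathcal N\big(0,\tfrac2SI_d\big). \tag{11}
$$

The vectors $\bar\xi_j$ are independent across rounds. Call round $j$ *unfinished* if $\min_iy_{j,i}<1/2$. In any other round, $f(\bar w_{2j})\le de^{-\gamma\sigma/2}\le de^{-\rho}$. It suffices to bound the expected fraction of unfinished rounds by $1/10$.

*Step 2: selection probabilities.* Replica $r$ *selects* $i$ if coordinate $i$ of $x_j+\xi_{j,r}$ is the smallest and is negative. Given the past, the replicas select independently. Let $q_i$ be the conditional probability of selecting $i$. We claim that

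$$
x_{j,i}\le\min_kx_{j,k}+\frac1{2u}\quad\Longrightarrow\quad\max_kq_k\le5q_i+d^{-5}. \tag{12}
$$

Drop the indices $j$ and $r$, take $k\ne i$, and exchange $\xi_i$ and $\xi_k$ in the event that $k$ is selected. The exchanged event has probability $q_k$. Using $x_i\le x_k+1/(2u)$ twice, we see that it implies

$$
x_i+\xi_i<\min\Big\{0,\ \min_{l\ne i}(x_l+\xi_l)\Big\}+\frac1u .
$$

Lemma D.1 now gives (12).

*Step 3: a good event.* Put $\kappa=30\log d/S$. Let $\mathcal E$ be the event that:

- $\|y_0\|_\infty\le1$;
- the coordinates of every $x_j+\xi_{j,r}$ are at least $d^{-5}$ from zero and from one another;
- in every round with $\max_kq_k\ge\kappa$, each $i$ satisfying the hypothesis of (12) is selected by some replica.

The first condition fails with probability at most $de^{-d/2}$, and the second with probability at most $1/d$. In the third, (12) gives $q_i\ge5\log d/S$, so a given coordinate is missed with probability at most $d^{-5}$. Hence $\mathbb P(\mathcal E)\ge1-2/d$.

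On $\mathcal E$, a selected coordinate has $p_i\ge1/(1+de^{-d})\ge1/2$, because $\gamma\sigma\ge d^6$. Its selection adds at least $1/(2S\sigma)\ge1/2$ to that coordinate in (11).

*Step 4: rounds that lift the minimum.* Call an unfinished round *lifting* if $\min_ix_{j,i}\ge1$ or $\max_iq_i\ge\kappa$. In both cases, on $\mathcal E$, the smallest coordinate of $y_{j+1}-\bar\xi_j$ exceeds that of $y_j$ by at least $1/(2u)$. The gradient terms in (11) are nonnegative in every round. Thus $\phi_j=\min\{1,\min_iy_{j,i}\}$ satisfies

$$
\phi_{j+1}\ge\phi_j+\frac1{2u}\mathbf 1\{j\text{ is lifting}\}-\|\bar\xi_j\|_\infty .
$$

On $\mathcal E$ we have $\phi_J-\phi_0\le2$. Also $\mathbb E\|\bar\xi_j\|_\infty\le u/\sqrt S$. The number $J_1$ of lifting rounds therefore obeys

$$
\mathbb E[J_1;\mathcal E]\le4u+2u^2J/\sqrt S. \tag{13}
$$

*Step 5: rounds that correct many classes.* In any other unfinished round, all $q_i<\kappa$ and $\sum_iq_i\ge\Phi(-1)>1/7$. By concavity, the conditional expected number of distinct selected coordinates is at least

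$$
\sum_i\big(1-e^{-Sq_i}\big)\ge\frac{1-e^{-S\kappa}}{\kappa}\sum_iq_i\ge\frac1{14\kappa}.
$$

Let $J_2$ count these rounds, and let $n_i$ count all rounds in which $i$ is selected. The type of a round is determined by the past, so $\mathbb EJ_2\le14\kappa\,\mathbb E\sum_in_i$.

At the last selection of $i$, we have $x_{j,i}+\xi_{j,r,i}<0$. On $\mathcal E$, the earlier selections have added at least $(n_i-1)/(2S\sigma)$ to this coordinate. Hence

$$
n_i\le1+2S\sigma\Big(1+\max_{j,r}|\xi_{j,r,i}|+\max_{j\le J}\Big|\sum_{j'<j}\bar\xi_{j',i}\Big|\Big).
$$

The first maximum has mean at most $u$. By Doob's inequality, the second has mean at most $2\sqrt{2J/S}$. Outside $\mathcal E$ we use $\sum_in_i\le JS\le d^2$. Since $S\sigma\le1$ and $\sigma=d^{-1/2}$, we obtain

$$
\mathbb E\sum_in_i\le7ud+6\sqrt{dJS}. \tag{14}
$$

*Step 6: conclusion.* By (13) and (14), the expected fraction of unfinished rounds is at most

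$$
\frac2d+\frac{4u}J+\frac{20\log d}{\sqrt S}+420\log d\,\Big(\frac{7ud}{JS}+6\sqrt{\frac d{JS}}\Big).
$$

We have $JS\ge C_1d\log^2d$ and $C_0\log^2d\le S\le\sqrt d$. The expression is therefore at most $1/10$ when $C_1$ and $C_0$ are large enough. Each round takes fewer than $6S$ ticks, so the total time is $O(d\log^2d)$. ∎
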